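# Learning-Rate-Free Optimization in an Unknown Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-rate-free methods do not need the distance $D$ to a solution. Their rates, however, refer to a norm chosen in advance, in which the objective is assumed Lipschitz or smooth. We show that this norm need not be known either. Once the norm measuring distance is fixed, one deterministic first-order method is nearly minimax optimal for every norm measuring regularity, every Hölder exponent and every $D\ge d_0$.

If the best method designed for such a class has error $R_N$ after $N$ oracle calls, ours has error $O(\beta^2R_N)$ after $O(N\log N+\log(D/d_0))$ calls. Here $\beta$ is a decoupling constant of the distance norm. It equals $1$ for the Euclidean norm and is logarithmic in the dimension for the $\ell_\infty$, $\ell_1$ and spectral norms. The factor $\log N$ disappears for Lipschitz classes with polynomial rates, while the dependence on $\beta$ cannot be removed.

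The general result concerns oracle complexity. For Euclidean distance we also give an explicit method, whose data-dependent bound is smaller than that of tuned full-matrix AdaGrad by a factor of order $\sqrt n$.

## 1 Introduction

We minimize a convex function $f:\mathbb R^p\to\mathbb R$ with a minimizer $x_*$ and minimum $f_*$. An oracle returns the value and a subgradient at any requested point. If $f$ is $G$-Lipschitz and $D=\|x_0-x_*\|_2$, then $n$ subgradient steps with learning rate $D/(G\sqrt n)$ give error $O(DG/\sqrt n)$. D-Adaptation (Defazio and Mishchenko, 2023) recovers this rate asymptotically from any lower estimate $d_0\le D$.

That rate is optimal only when nothing is assumed beyond the Euclidean Lipschitz constant. A given function is Lipschitz or smooth in many norms, and each norm defines a class with its own optimal method. Choosing the right one can change the exponent of $n$. This is the black-box form of choosing a preconditioner. We ask whether a single method can match all of these optimal methods at once.

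Two norms appear in the question.

- The known norm $\|\cdot\|_X$ measures distance. It is $\ell_2$ for D-Adaptation and $\ell_\infty$ for D-Adapted AdaGrad.
- The unknown norm $\|\cdot\|_Y$ measures regularity. It is arbitrary, and may be any nonzero seminorm.

For $\nu\in[0,1]$, let $\mathcal F(Y,\nu,D)$ be the class of convex functions that have a minimizer with $\|x_0-x_*\|_X\le D$ and satisfy
$$
\|g-g'\|_{Y^*}\le\|x-x'\|_Y^{\nu}\qquad\text{for all }g\in\partial f(x),\ g'\in\partial f(x').
$$
Constants are absorbed into $Y$. The case $\nu=1$ is smooth optimization. For $\nu=0$ the right side is $1$, and we obtain Lipschitz optimization. Let $R_N$ be the minimax error on this class of deterministic methods that make $N$ oracle calls and know $Y$, $\nu$ and $D$.

We give a method that knows none of the three, and for every such class achieves
$$
f(x_n)-f_*=O\big(\beta^{1+\nu}R_N\big)\qquad\text{with}\qquad n=O\big(N\log 2N+\log(2D/d_0)\big).
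$$
The implied constants are universal, and $\beta$ depends only on $X$. The proof also determines $R_N$, up to the same factors, from a sequence of widths of the pair $(X,Y)$. To our knowledge, no such characterization was available for arbitrary $Y$ and $\nu$, even for methods that know them.

## 2 Algorithm

Our method keeps an iterate $x_k$ and a target decrease $\delta_k$. At each step it guesses a solution $z_k$ and an optimality gap $\Gamma_k$, and makes one query on the segment from $x_k$ to $z_k$.

> **Algorithm 1: Norm-free descent**
>
> **Input:** $x_0$, $d_0>0$, budget $n$.
>
> Query $\bar g_0\in\partial f(x_0)$ and stop if it is zero. Set $\delta_0=d_0\|\bar g_0\|_{X^*}$.
>
> For $k=0,\dots,n-1$:
> 1. Choose $z_k\in\mathbb R^p$ and $\Gamma_k>0$ by the rank rule below.
> 2. Set $\alpha_k=\min(1/3,\delta_k/\Gamma_k)$ and $y_k=x_k+\alpha_k(z_k-x_k)$. Query $f(y_k)$ and $g_k\in\partial f(y_k)$.
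> 3. Set $e_k=f(x_k)-f(y_k)$ and $\sigma_k=\langle g_k,z_k-x_k\rangle$.
> 4. If $e_k\ge\alpha_k\max(\Gamma_k/2,\sigma_k)$, make a *serious step*: $x_{k+1}=y_k$ and $\delta_{k+1}=\max(\delta_k,4e_k)$.
> 5. Otherwise make a *null step*: $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/2$.
>
> **Return** $x_n$.

The guarantee involves two geometric quantities.

**Widths.** Let $t_m$ be the largest $t\ge0$ for which there are $h_1,\dots,h_m$ with $\|h_j\|_{Y^*}\le1$ and
$$
[-t,t]^m\subseteq\big\{(\langle h_j,x\rangle)_{j\le m}:\|x\|_X\le1\big\}.
$$
This nonincreasing sequence is the inverse of the fat-shattering dimension. It vanishes for $m>p$, and $\|x\|_Y\le t_1\|x\|_X$ for all $x$. With $\log_+=\max(\log,0)$, put
$$
\Phi(s)=\sum_{m\ge1}\log_+(t_m/s).
$$

**Decoupling.** Label the leaves of a complete binary tree by points of the unit ball of $X$. Along a uniformly random path from the root, let $v_j$ be the average label below the vertex at depth $j$. Let $\beta$ be the least constant such that, for every such tree and independent random signs $\varepsilon_j$,
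$$
\mathbb E\Big\|\sum_j\varepsilon_j(v_{j+1}-v_j)\Big\|_X\le\beta .
$$
This is a one-sided form of the UMD constant (Garling, 1990), and $\beta\ge1$. For $1<q<\infty$, write $q^*=\max(q,q/(q-1))$.

- For $\ell_q$ we have $\beta\le q^*-1$ (Burkholder, 1984). In particular, $\beta=1$ for $\ell_2$.
- For Schatten-$q$ norms, $\beta=O(q^*)$ (Randrianantoanina, 2002).
- Taking $q^*\approx\log p$ gives $\beta=O(\log p)$ for the $\ell_1$, $\ell_\infty$, trace and spectral norms. Block-diagonal embedding extends this to layer-wise maxima of spectral norms.

Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1.** *For every $Y$, $\nu$, $D\ge d_0$, $f\in\mathcal F(Y,\nu,D)$ and $s>0$ such that $n\ge C\big(\Phi(s)+\log(2D/d_0)\big)$, Algorithm 1 satisfies*
$$
f(x_n)-f_*\le C\,\frac{(\beta Ds)^{1+\nu}}{n^{\nu}}.\tag{1}
$$

For example, let $X=\ell_2$ and $\|\cdot\|_Y=G\|\cdot\|_2$. Then $t_m\le G/\sqrt m$ and $\Phi(s)\le G^2/s^2$. Taking $s$ of order $G/\sqrt n$ gives the optimal rate $(DG)^{1+\nu}n^{-(1+3\nu)/2}$, with no multiplicative logarithm.

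**The rank rule.** A *transcript* records the choices and oracle answers so far. A *counterexample* for it is a tuple $(Y,\nu,D,s,f)$ such that:

- the hypotheses of Theorem 1 hold;
- $f$ agrees with the recorded answers;
- the error of the current iterate exceeds the right side of (1).

A transcript has rank at least $0$ if it has a counterexample, and rank $-1$ otherwise. It has rank at least $j+1$ if, for every choice of $(z,\Gamma)$, some oracle answer leads to a transcript of rank at least $j$. Since $f(x_k)$ is nonincreasing, a counterexample for a transcript is also one for its prefixes. By induction, rank at least $j+1$ implies rank at least $j$.

At a transcript of finite rank $j\ge0$, the rule chooses $(z,\Gamma)$ so that every answer gives rank less than $j$. Such a choice exists by definition. At rank $-1$ the choice is arbitrary. The rule quantifies over all $Y$, $\nu$ and $D$, so it depends on none of them. The content of Theorem 1 is that the initial rank is less than $n$. Running budgets $1,2,4,\dots$ and keeping the best output removes the need to know $n$.

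The next theorem compares (1) with the best method for each class.

**Theorem 2.** *Let $D\ge d_0$, $N\ge1$ and $f\in\mathcal F(Y,\nu,D)$.*

*(a) $R_N\ge c\,(Dt_{N+1})^{1+\nu}/(N\log 2N)^\nu$.*

*(b) If $n\ge C\big(N\log 2N+\log(2D/d_0)\big)$, then Algorithm 1 satisfies*
$$f(x_n)-f_*\le C\beta^{1+\nu}R_N.$$

*(c) Suppose that, for some $a\ge1$, we have $R_{2j+1}\ge2^{-a}R_j$ for all $0\le j<N$. If $n\ge C\big(aN+\log(2D/d_0)\big)$, then*
$$f(x_n)-f_*\le C\beta^{1+\nu}(\log 2N)^\nu R_N.$$

The hypothesis in (c) says that doubling the budget gains at most a constant factor, as it does for polynomial rates. For Euclidean distance, the method is therefore optimal up to constants on every Lipschitz class with such a rate.

### 2.1 Why Decoupling?

An oracle that resists for $n$ steps generates a binary tree of minimizers, and hence a martingale. Along a typical path, its cuts and the martingale increments form a nearly triangular matrix with unit diagonal. Decoupling turns these path-dependent increments into a random sum of norm $O(\beta)$. The widths then bound the minors of the matrix, which limits $n$. Acceleration arises because replacing gradients by their successive differences does not change a determinant.

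Some dependence on $X$ is necessary.

**Theorem 3.** *Let $n\ge2$, $p\ge(48(n+1)^2)^{n+1}$ and $X=\ell_1$. For every deterministic method making $n$ calls, there are $Y$ and $f\in\mathcal F(Y,0,1)$ on which its error is at least $1/8$, although this class has $R_N\le C(\log n)/N$ for all $N\ge1$.*

Thus for $\ell_1$ and $\nu=0$, the factor $\beta=O(\log p)$ in Theorem 2(b) cannot be reduced below order $\log p/(\log\log p)^3$.

## 3 An Explicit Euclidean Method

When $X=\ell_2$ and $\nu=0$, which is the setting of D-Adaptation, a Gaussian mean can replace the rank rule.

> **Algorithm 2: Gaussian centering**
>
> For $k=0,\dots,n-1$:
> 1. Condition a standard Gaussian $(v,\tau)\in\mathbb R^{p+1}$ on $\tau>0$ and on $\langle g_i,\,d_0v-\tau(x_i-x_0)\rangle\le0$ for all $i<k$.
> 2. Query $x_k=x_0+d_0\,\mathbb Ev/\mathbb E\tau$, obtaining $g_k$.
>
> **Return** the best queried point $\hat x$.

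If the conditioning event has probability zero, a minimizer has already been queried and the method stops. The mean $\mathbb Ev$ lies in the span of the past subgradients, so step $k$ is an integral in at most $k+1$ dimensions.

**Theorem 4.** *Let $f$ be convex, $D\ge\max(d_0,\|x_0-x_*\|_2)$ and $n\ge4\log(30D/d_0)$. Then*
$$
f(\hat x)-f_*\le\frac{100\,D}{n^{3/2}}\operatorname{tr}\big(A^{1/2}\big),\qquad A=\sum_{k<n}g_kg_k^\top .
$$
*If also $f\in\mathcal F(Y,0,D)$ and $n\ge80\,\Phi(s)$, then $f(\hat x)-f_*\le1100\,Ds$.*

In terms of its own subgradients, full-matrix AdaGrad with known $D$ guarantees $O(D\operatorname{tr}(A^{1/2})/n)$ (Duchi et al., 2011). Also, $\operatorname{tr}(A^{1/2})\le(n\sum_k\|g_k\|_2^2)^{1/2}$, so Theorem 4 implies the AdaGrad-Norm bound without a logarithmic factor.

## 4 Discussion

### 4.1 The coordinate-wise setting

If $h_1,\dots,h_m$ attain $t_m$, then
$$
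t_m\|a\|_1\le\Big\|\sum_ja_jh_j\Big\|_{X^*}\qquad\text{for all }a\in\mathbb R^m.\tag{2}
$$
Let $X=\ell_\infty$, and let the unit ball of $Y^*$ be the box with half-sides $G_1\ge G_2\ge\cdots$. Take $a$ to be a standard Gaussian in the subspace on which the first $\lfloor m/2\rfloor$ coordinates of $\sum_ja_jh_j$ vanish. This subspace has dimension at least $m/2$, so $\mathbb E\|a\|_1\ge\sqrt{2/\pi}\,m/2$. Coordinate $i$ of the sum has standard deviation at most $\sqrt m\,G_i$. Hence
$$
t_m\le\frac2{\sqrt m}\sum_{i>m/2}G_i .
$$
For $G_i=i^{-b}$ with fixed $b>1$, Theorem 1 gives error $O(D\,n^{1/2-b}\log p)$. The method knows neither $b$ nor the order of the coordinates. On this class, the guarantee of coordinate-wise AdaGrad, tuned or D-Adapted, decays as $n^{-1/2}$.

### 4.2 Limitations

Theorems 1 and 2 count oracle calls only. We do not know how to evaluate the rank rule efficiently, and our constants are large. We make no empirical claims. The oracle is exact, the lower bounds concern deterministic methods, and $X$ must be given. We do not know whether the logarithms of $N$ in Theorem 2 are necessary.

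## 5 Related Work

### 5.1 Adapting to the distance

The non-asymptotic bound for D-Adaptation has a factor $\log(D/d_0)$. Prodigy reduces this to its square root (Mishchenko and Defazio, 2023), and bisection gives the square root of a double logarithm (Carmon and Hinder, 2022). With noise, some such factor is unavoidable (Carmon and Hinder, 2024). These results fix the regularity norm. In Theorem 1 it is unknown, and the cost of not knowing $D$ is additive.

### 5.2 Universal methods

Nesterov (2015) and Lan (2015) adapt to the Hölder exponent in a given norm. Recent methods also adapt to distance (Ren et al., 2025) or growth (Jiang et al., 2026). Liu et al. (2023) adapt to Hessian spectra, for quadratics and for functions with smooth Hessians. The preprint arXiv:2612.12891 treats finite families of norms and the $\ell_q$ scale, with distance and regularity measured in the same norm.

### 5.3 Adaptive regret

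AdaGrad adapts to gradient geometry through regret bounds. The connection between such adaptivity and UMD inequalities is due to Foster et al. (2017), and it motivated our use of $\beta$. Their benchmark is a Rademacher average, which cannot give a worst-case error of smaller order than $n^{-1/2}$ on a Lipschitz class. We apply decoupling to a determinant, which allows faster rates.

### 5.4 Oracle complexity with two norms

Srebro and Sridharan (2012) bounded oracle complexity from below by fat-shattering dimension, and Guzmán (2015) asked for the optimal rates with mismatched $\ell_q$ norms. The closest recent works are Bullins et al. (2026) and Loginov et al. (2026). The former analyzes known Lipschitz classes through ordinary and sequential fat-shattering dimensions. The latter determines the rate for Euclidean-smooth functions on an $\ell_1$ ball. Our upper bound uses only the non-sequential dimension, covers every $Y$ and $\nu$, and requires knowledge of neither.

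### 5.5 Techniques

The rank rule is modeled on Littlestone's (1988) standard optimal algorithm. Serious and null steps come from bundle methods (see Lemaréchal et al., 1995). Lemma 5 follows the coordinate-projection approach of Rudelson and Vershynin (2006), with a counting bound of Haussler and Long (1995). Lemma 7 combines the resisting oracle of Nemirovski and Yudin (1983) with the local smoothing of Guzmán and Nemirovski (2015). Algorithm 2 is a center-of-gravity method in homogeneous coordinates, related to Bayes points (Gilad-Bachrach et al., 2004).

## 6 Conclusion

For the distance norms listed in Section 2, one method competes with the optimal method of every regularity class. In oracle complexity, the distance, the smoothness exponent and the entire regularity norm can be left unspecified at polylogarithmic cost.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
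- B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
- Y. Carmon, O. Hinder. Making SGD parameter-free. *COLT*, 2022.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- A. Defazio, K. Mishchenko. Learning-rate-free learning by D-Adaptation. *ICML*, 2023.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- D. Foster, A. Rakhlin, K. Sridharan. ZigZag: a new approach to adaptive online learning. *COLT*, 2017.
- D. J. H. Garling. Random martingale transform inequalities. *Probability in Banach Spaces 6*, 1990.
- R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.
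- C. Guzmán. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. *COLT*, 2015.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- D. Haussler, P. Long. A generalization of Sauer's lemma. *J. Combin. Theory A*, 1995.
- L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 2015.
- C. Lemaréchal, A. Nemirovskii, Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
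- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- K. Mishchenko, A. Defazio. Prodigy: an expeditiously adaptive parameter-free learner. arXiv:2306.06101, 2023.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Math. Program.*, 2015.
- N. Randrianantoanina. Non-commutative martingale transforms. *J. Funct. Anal.*, 2002.
- Y. Ren, H. Xu, Q. Deng. Accelerated distance-adaptive methods for Hölder smooth and convex optimization. arXiv:2510.22135, 2025.
- M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. Math.*, 2006.
- N. Srebro, K. Sridharan. On convex optimization, fat shattering and learning. Note, 2012.
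- *The radiant dissent of gradient descent methods.* arXiv:2612.12891, 2026.

## Appendix A: Core Theory

### A.1 Widths control determinants

**Lemma 5.** *Let $\|h_j\|_{Y^*}\le1$ for $1\le j\le r$, and let $T=\{(\langle h_j,x\rangle)_j:\|x\|_X\le1\}$. For every $s>0$,*
$$\operatorname{vol}(T)\le(32s)^re^{4\Phi(s)}.$$
*Consequently, if $\mathbb E\|\sum_{i\le r}\varepsilon_iw_i\|_X\le1$, then $|\det(\langle h_j,w_i\rangle)|\le(64s)^re^{4\Phi(s)}$.*

*Proof.* We begin with a counting fact. A *box* consists of a set of coordinates, possibly empty, and two values for each. A set $\mathcal A\subseteq\{1,\dots,16\}^k$ *shatters* a box if its projection contains all vertices of the box.

Every $\mathcal A$ shatters at least $|\mathcal A|$ boxes. To see this, induct on $k$ and slice $\mathcal A$ by its last coordinate. A box shattered by $j\ge1$ slices yields $1+\binom j2\ge j$ boxes shattered by $\mathcal A$. There are at most $2^k256^d$ boxes with at most $d$ coordinates. So if $|\mathcal A|\ge8^k$, some shattered box has at least $k/4$ coordinates.

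Let $T_I$ be the projection of $T$ onto the coordinates in $I$, with $\operatorname{vol}(T_\emptyset)=1$. For $u>0$, put
$$\varphi(u)=\max_I\log\big(\operatorname{vol}(T_I)/u^{|I|}\big).$$
Suppose a maximizer $I$ has size $k\ge1$, and let $Q=[-u/2,u/2]^I$. Adding the edges of $Q$ one at a time and using maximality gives
$$
\operatorname{vol}(T_I+Q)=\sum_{I'\subseteq I}u^{k-|I'|}\operatorname{vol}(T_{I'})\le2^k\operatorname{vol}(T_I).
$$
The function $x\mapsto\operatorname{vol}(T_I\cap(x+Q))$ is supported on $T_I+Q$ and has integral $u^k\operatorname{vol}(T_I)$. Hence some translate of $Q$ has at least a $2^{-k}$ fraction of its volume in $T_I$. Averaging over shifts, some grid with $16$ points per side and spacing $u/16$ has at least $8^k$ points in $T_I$.

By the counting fact, convexity and symmetry, a projection of $T$ onto at least $k/4$ coordinates contains a centered cube of half-side $u/32$. Therefore
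$$k\le4\,\#\{m:t_m\ge u/32\}.$$
As a function of $\log u$, $\varphi$ is piecewise linear with slope $-k$, and it vanishes for large $u$. Integrating gives $\varphi(32s)\le4\Phi(s)$, which proves the first claim.

For the second, let $a$ be uniform in $[-1,1]^r$. Convexity gives $\mathbb E\|\sum a_iw_i\|_X\le1$. The matrix therefore maps at least half of this cube into $2T$, so the absolute value of its determinant is at most $2\operatorname{vol}(T)$. ∎

### A.2 One run of the algorithm

Run Algorithm 1 for $n'\le n$ steps on $f\in\mathcal F(Y,\nu,D)$, where $D\ge d_0$, with arbitrary choices $(z_k,\Gamma_k)$. Let $\bar g_k$ be the subgradient returned when $x_k$ became the iterate. Write
$$
\Delta_k=f(x_k)-f_*,\qquad \Delta=\Delta_{n'},\qquad G_0=\|\bar g_0\|_{X^*},
$$
and assume $\Delta>0$. Note that $\Delta_0\le DG_0$. Define
$$
L_k(x)=f(y_k)+\langle g_k,x-y_k\rangle,\qquad E_k=f_*-L_k(x_*)\ge0,\qquad V_k=L_k(z_k)-f(x_k)+\Gamma_k .
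$$
Call a serious step *capped* if $\alpha_k=1/3$. Call a null step *exceptional* if $\delta_k>\Delta_k$.

**Lemma 6.**

*(i) At a null step, $V_k\ge\Gamma_k/2$. We may therefore set*
$$\kappa_k=\frac{\Gamma_k}{V_k}\in(0,2],\qquad a_k=\frac{\kappa_kg_k}{\Delta_k+\kappa_kE_k}.$$

*(ii) The uncapped serious steps outnumber the null steps by at most $\log_2(4D/d_0)$.*

*(iii) At most $1+8\log_2(DG_0/\Delta)$ steps are exceptional.*

*(iv) Let $S=40(n/\Delta)^{1/(1+\nu)}$. Let $\omega$ be an alternating $r$-linear form with $|\omega|\le1$ on the unit ball of $Y^*$. For any $r$ distinct non-exceptional null steps,*
$$|\omega(a_{k_1},\dots,a_{k_r})|\le(3S/r)^r .$$

*Proof.* (i) Put $B_k=f(x_k)-L_k(x_k)=e_k+\alpha_k\sigma_k\ge0$. We have $V_k=\Gamma_k-e_k+(1-\alpha_k)\sigma_k$. There are two cases at a null step.

- If $\sigma_k\le\Gamma_k/2$, then $e_k<\alpha_k\Gamma_k/2$, and $B_k\ge0$ gives $\sigma_k>-\Gamma_k/2$. Hence $V_k>\Gamma_k/2$ and $B_k<\alpha_k\Gamma_k$.
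- If $\sigma_k>\Gamma_k/2$, then $e_k<\alpha_k\sigma_k$. Hence $V_k>\Gamma_k+\sigma_k/3$ and $B_k<2\alpha_k\sigma_k$.

In both cases $B_k\le6\alpha_kV_k$, so $\kappa_kB_k\le6\delta_k$. At a serious step, $B_k\le2e_k$.

(ii) A null step halves $\delta_k$. An uncapped serious step has $e_k\ge\delta_k/2$ and at least doubles it. A capped step does not decrease it. Finally, $\delta_k\le4DG_0=4\delta_0D/d_0$ throughout.

(iii) Let $U_k=\max(0,\log_2(2\delta_k/\Delta_k))$. Null steps do not increase $U_k$, and exceptional steps decrease it by $1$. At a serious step put $\varrho=\Delta_k/\Delta_{k+1}$. Since $8e_k/\Delta_{k+1}=8(\varrho-1)\le\varrho^8$, we have $U_{k+1}\le U_k+8\log_2\varrho$. The claim follows from $U_0\le\log_2(2DG_0/\Delta_0)$.

(iv) Put $\theta=\nu/(1+\nu)\le1/2$. For subgradients $g_x,g_y$ at $x,y$, and $B=f(x)-f(y)-\langle g_y,x-y\rangle$, we claim
$$
\|g_x-g_y\|_{Y^*}\le2B^\theta .\tag{3}
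$$
For $\nu=0$ this is immediate. Otherwise, convexity and regularity give
$$f(x)-B+\langle g_y,h\rangle\le f(x+h)\le f(x)+\langle g_x,h\rangle+\|h\|_Y^{1+\nu}.$$
Take $\|h\|_Y=B^{1/(1+\nu)}$, passing to a limit if $B=0$.

Define vectors $q_k$ and numbers $u_k$ as follows.

| Index | $q_k$ | $u_k$ |
|---|---|---|
| serious step | $(\bar g_k-\bar g_{k+1})/\Delta_k$ | $e_k$ |
| non-exceptional null step | $\kappa_k(g_k-\bar g_k)/(\Delta_k+\kappa_kE_k)$ | $\delta_k$ |
| $k=n'$ | $\bar g_{n'}/\Delta$ | $\Delta$ |

By (3) and the bounds on $B_k$, we have $\|q_k\|_{Y^*}\le7u_k^\theta/\Delta_k$. For $k=n'$ this uses $0\in\partial f(x_*)$.

We next show that $\sum u_k/\Delta_k^2\le14/\Delta$. The last index contributes $1/\Delta$. Serious steps contribute at most $1/\Delta$, because $e_k/\Delta_k^2\le1/\Delta_{k+1}-1/\Delta_k$.

For null steps, consider $P_k=\min(\delta_k,\Delta_k)/\Delta_k^2$. The map $x\mapsto\min(\delta x^2,x)$ is $2$-Lipschitz on $x\ge0$, and $\delta_{k+1}\le\delta_k+4e_k$ at serious steps. So a serious step increases $P_k$ by at most $6(1/\Delta_{k+1}-1/\Delta_k)$. Null steps do not increase $P_k$, and non-exceptional ones satisfy $\delta_k/\Delta_k^2=2(P_k-P_{k+1})$. Since $P_0\le1/\Delta_0$, they contribute at most $12/\Delta$.

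Using $\Delta_k^{2\theta-1}\le\Delta^{2\theta-1}$ and Hölder's inequality,
$$
\sum_k\|q_k\|_{Y^*}\le7\Delta^{2\theta-1}(14/\Delta)^\theta(n+1)^{1-\theta}\le S .
$$

Now write $a_k=q_k+c_k\bar g_k/\Delta_k$ with $c_k\in[0,2]$, and expand $\omega$. The coefficients of the resulting terms sum to at most $3^r$. Consider a term containing $\bar g_{j_1}/\Delta_{j_1},\dots,\bar g_{j_l}/\Delta_{j_l}$, with $j_1<\dots<j_l$. Replacing $\bar g_{j_i}$ by $\bar g_{j_i}-\bar g_{j_{i+1}}$ for each $i<l$ does not change it.

Since $\Delta_k$ is nonincreasing, the norms of the $r$ arguments are now bounded by sums of $\|q_k\|_{Y^*}$ over disjoint sets of indices. They sum to at most $S$, so their product is at most $(S/r)^r$. ∎

### A.3 Proof of Theorem 1

Suppose that the transcript consisting of the first answer has rank at least $n$. We derive a contradiction when $C$ is large. Constants in $O(\cdot)$ do not depend on $C$. We write $o(n)$ for a quantity whose ratio to $n$ tends to zero uniformly as $C\to\infty$.

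Put $\Lambda=2n/C+\log n$. A counterexample exists, so $n\ge C\log2$. Hence $\Lambda\ge1$ and $\Lambda=o(n)$.

Consider any counterexample, with final gap $\Delta>C(\beta Ds)^{1+\nu}n^{-\nu}$. We have $t_1\le se^{\Phi(s)}$ and $DG_0\le(Dt_1)^{1+\nu}$. Therefore
$$
\Phi(s)\le\Lambda,\qquad \frac D{d_0}\le e^\Lambda,\qquad\frac{DG_0}{\Delta}\le e^\Lambda,\qquad\beta DsS\le\frac{40n}{\sqrt C}=o(n).\tag{4}
$$

**Step 1: a tree of counterexamples.** For a transcript of rank at least $j$, we recursively build a complete binary tree of height $j$.

If $j=0$, choose a counterexample and label the single leaf by
$$
\xi=(v,\tau,\lambda)=\frac1D\big(x_*-x_0,\ 1,\ f(x_0)-f_*\big).
$$

If $j>0$, first build the left subtree, of height $j-1$, from the same transcript. Let $\xi^L=(v^L,\tau^L,\lambda^L)$ be its average label, and let $x$ be the current iterate. Choose
$$
z=x_0+v^L/\tau^L,\qquad\Gamma=f(x)-f(x_0)+\lambda^L/\tau^L .
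$$
Here $\Gamma>0$, because it is a weighted average of the gaps $f(x)-f_*$ of counterexamples. Some answer to this choice leads to rank at least $j-1$. Build the right subtree from that extended transcript, and call its average label $\xi^R$.

Apply this construction with $j=n$. Each right edge performs one step of the algorithm, and left edges perform none. The counterexample at a leaf agrees with every answer on its path.

Follow a uniformly random path. Let $\xi_j$ be the average label below its vertex at depth $j$, and put $\eta_j=\xi_{j+1}-\xi_j$. Then $(\xi_j)$ is a martingale with
$$\|v_j\|_X\le1,\qquad e^{-\Lambda}\le d_0\tau_j\le1,\qquad 0\le\lambda_j\le G_0.$$
From now on, we index steps of the algorithm by their depth.

**Step 2: there are many null steps.** At a vertex with iterate $x$, let $b$ be the average of $\tau(f(x)-f_*)$ over the leaves below it. By (4), $G_0e^{-\Lambda}\le b\le G_0$. Let $b^L,b^R$ be the averages over the two subtrees, still using $x$.

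The children have values $b^L$ and $b^R-e\tau^R$, where $e\ge0$ is the decrease in the iterate's value along the right edge. The expected change in $\log(b\tau)$ is therefore
$$
\frac12\log\left[\frac{b^L(b^R-e\tau^R)}{b^2}\cdot\frac{\tau^L\tau^R}{\tau^2}\right]\le0 .
$$
Suppose the right edge is a capped serious step, so that $e\ge\Gamma/6=b^L/(6\tau^L)$. If $b^R/b^L$ or $\tau^R/\tau^L$ lies outside $[1/2,2]$, the bracket is at most $8/9$. Otherwise $e\tau^R\ge b^R/24$, and the bracket is at most $23/24$.

Since $\log(b\tau)$ stays in an interval of length $2\Lambda$, the expected number of capped steps is $O(\Lambda)$. The expected total number of steps is $n/2$. By Lemma 6(ii), the expected number of null steps is at least $n/4-O(\Lambda)\ge n/5$.

**Step 3: a nearly triangular matrix.** Consider a null step at depth $j$. Write $u=x_0+v/\tau$ and $\ell=f(x_0)-\lambda/\tau$, and define
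$$
A_j(\xi)=\tau\big[f(x_j)-\ell-\kappa_j(L_j(u)-\ell)\big].
$$
This extends to a linear function of $(v,\tau,\lambda)$, determined by the transcript. The definition of $\kappa_j$ gives $A_j(\xi^L)=0$. At every leaf of the right subtree,
$$A_j(\xi)=(\Delta_j+\kappa_jE_j)/D>0.$$
Put $\mu_j=A_j(\xi^R)$. When the path takes this right edge, $A_j(\eta_j)=\mu_j/2$. Moreover, $A_j(\xi_i)/\mu_j$, for $i>j$, is a positive martingale starting at $1$.

Stop this martingale when it exceeds $4$, which happens with probability at most $1/4$. It can at most double in one step, so the stopped martingale is at most $8$. The expected sum of its squared increments is therefore at most $8$.

Mark each depth independently with probability $\rho=2^{-15}$. Call a marked null step $j$ of the path *regular* if
$$
A_j(\xi_n)\le4\mu_j\qquad\text{and}\qquad\sum_{i>j\text{ marked}}A_j(\eta_i)^2\le32\rho\,\mu_j^2 .
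$$
By Markov's inequality, a marked null step is regular with conditional probability at least $1/2$. The expected number of regular steps is thus at least $c_0n$, where $c_0=2^{-19}$. With probability at least $c_0/2$, there are at least $c_0n/2$ of them.

Let $w_i$ be the $v$-component of $\eta_i$. By the definition of $\beta$, the inequality
$$
\mathbb E_\varepsilon\Big\|\sum_i\varepsilon_iw_i\Big\|_X\le4\beta/c_0\tag{5}
$$
fails with probability at most $c_0/4$. Fix a path and marks for which both events hold, and use the counterexample at the leaf. By Jensen's inequality, (5) also holds for every subsum.

Remove the $O(\Lambda)$ exceptional steps. There remains a set $J$ of $m\ge c_0n/4$ regular steps. Define the $m\times m$ matrix
$$W_{ji}=2A_j(\eta_i)/\mu_j,\qquad j,i\in J .$$
It has unit diagonal. Each row of its strictly upper triangular part $U$ has Euclidean norm at most $\sqrt{128\rho}=1/16$.

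For a matrix $P$, let $K(P)\ge1$ be the least constant such that every $r\times r$ minor has absolute value at most $K(P)16^{-r}$, for all $r\ge0$. Expand $\det(W-U)=1$ in complementary minors of $W$ and $U$. Hadamard's inequality gives
$$
1\le\sum_{r=0}^m\binom mr^2K(W)\,16^{-r}\,16^{-(m-r)}\le K(W)\,4^{-m}.\tag{6}
$$

**Step 4: the minors are small.** Direct substitution gives
$$
\frac{A_j(\xi)}{A_j(\xi_n)}=-D\langle a_j,v\rangle+\big(1+\langle a_j,x_*-x_0\rangle\big)D\tau+\frac{\kappa_j-1}{\Delta_j+\kappa_jE_j}\,D(\tau\Delta_0-\lambda).
$$
The entry $W_{ji}$ is this expression at $\xi=\eta_i$, multiplied by $2A_j(\xi_n)/\mu_j\in(0,8]$. The three terms give a decomposition $W=W_0+W_1+W_2$, in which $W_1$ and $W_2$ have rank at most one.

Lemma 5, Lemma 6(iv) and (5) bound every $r\times r$ minor of $W_0$ by
$$e^{4\Phi(s)}(C_1\beta DsS/r)^r,$$
where $C_1$ is independent of $C$. Since $(x/r)^r\le e^x$, (4) gives
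$$\log K(W_0)\le4\Lambda+16C_1\beta DsS=o(n).$$

Lemma 6(iv) with $r=1$ gives $|\langle a_j,x_*-x_0\rangle|\le3St_1D$. Together with (4) and the bounds on $\tau$ and $\lambda$, this shows that all entries of $W_1$ and $W_2$ are at most $B=e^{O(\Lambda)}$ in absolute value.

The identity $\det(P+xy^\top)=\det P+y^\top\operatorname{adj}(P)x$ shows that adding either matrix multiplies $K$ by at most $1+16n^2B$. Hence $\log K(W)=o(n)$. But (6) gives $\log K(W)\ge m\log4\ge c_0n/4$, a contradiction.

The initial rank is therefore less than $n$. After $n$ steps no counterexample remains, which is (1). ∎

## Appendix B: Lower Bounds

In this appendix $x_0=0$, and we count the output as one further query.

**Lemma 7.** *For $1\le m\le M$,*
$$
R_{M-1}\ge c\,\frac{\big(16^{1-\lceil M/m\rceil}Dt_m\big)^{1+\nu}}{(M\log 2M)^\nu}.
$$

*Proof.* Assume $t_m>0$, and let the rows of $H$ attain $t_m$. Then $\|Hx\|_\infty\le\|x\|_Y$. Put
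$$J=\lceil M/m\rceil,\qquad t=16^{1-J}Dt_m,\qquad\eta=t/(6M).$$

Each coordinate $i\le m$ has a center $c_i$, radius $\rho_i$ and slope $s_i$, initially $0$, $Dt_m$ and $1$. A coordinate is *available* until it has been used $J$ times. Available coordinates satisfy $s_i\rho_i\ge t$. Define
$$\phi_i(y)=s_i|y_i-c_i|+s_i\rho_i/6 .$$

At query $x^k$, for $0\le k<M$, put $y^k=Hx^k$. Use an available coordinate $i$ that maximizes $\phi_i(y^k)$, and choose $\sigma=\pm1$ with $\sigma(y^k_i-c_i)\ge0$. Record the affine function
$$L_k(y)=s_i\sigma(y_i-c_i)+s_i\rho_i/6-k\eta .$$
Then replace $(c_i,\rho_i,s_i)$ by $(c_i-\sigma\rho_i/2,\ \rho_i/4,\ s_i/4)$.

This update lowers $\phi_i$ pointwise, since $1/8+1/96<1/6$. Hence
$$
L_k(y^k)\ge\eta,\qquad L_j(y^k)\le L_k(y^k)-\eta\quad(j>k).\tag{7}
$$
Later updates move $c_i$ by at most $\rho_i/6$, where $\rho_i$ is the radius before the update. So the final center $c^\infty$ satisfies $L_k(c^\infty)\le-t/6$ for all $k$. Also $\|c^\infty\|_\infty\le Dt_m$, so $c^\infty=Hx_*$ for some $x_*$ with $\|x_*\|_X\le D$.

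Let $F_k=\max(-t/6,L_0,\dots,L_k)$, $q=2+\log m$ and $r=\eta/8$. Define
$$
\Psi_k(y)=\min_z\Big\{F_k(y+z)+\frac{\|z\|_q^2}{2r}\Big\}.
$$
Both $F_k$ and $\Psi_k$ are convex and $1$-Lipschitz in $\ell_\infty$. They have the same minimum, and $F_k-r/2\le\Psi_k\le F_k$. Every minimizing $z$ has $\|z\|_q\le2r$. By (7), $\Psi_k$ therefore agrees with $\Psi=\Psi_{M-1}$ near $y^k$.

Since $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth in $\ell_q$, the function $\Psi$ is $(q-1)/r$-smooth in $\ell_q$. Put $\kappa=e^2(1+\log m)\ge(q-1)m^{2/q}$. The gradients of $\Psi\circ H$ at $x$ and $x'$ differ in $Y^*$ by at most
$$\min\big(2,\ (\kappa/r)\|x-x'\|_Y\big)\le2(\kappa/r)^\nu\|x-x'\|_Y^\nu .$$
Thus $f=\frac12(r/\kappa)^\nu\,\Psi\circ H$ belongs to $\mathcal F(Y,\nu,D)$ and is minimized at $x_*$. Answering query $k$ with $\Psi_k$ in place of $\Psi$ is consistent with $f$. Every query has $f\ge0$, whereas $f_*=-(r/\kappa)^\nu t/12$. ∎

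### B.1 Proof of Theorem 2

Put $M=N+1$. Part (a) is Lemma 7 with $m=M$.

With the constant of that lemma, define $s>0$ by
$$R_N=c\,(Ds)^{1+\nu}/(M\log 2M)^\nu .$$
The lemma gives $t_m\le16^{M/m}s$ for $m<M$, and $t_m\le t_M\le s$ for $m\ge M$. Hence $\Phi(s)\le3M(1+\log M)$. Theorem 1 now gives (b).

Under the hypothesis of (c), repeated doubling gives $R_{m-1}\le(2M/m)^aR_N$ for $m<M$. Lemma 7 with both parameters equal to $m$ then gives $t_m\le(2M/m)^as$. Hence $\Phi(s)\le2aM$, and Theorem 1 gives (c). ∎

### B.2 Proof of Theorem 3

Put $M=n+1$. Let $h_i\in\mathbb R^p$ have entries $-1$ in positions at most $i$, and $+1$ elsewhere. We maintain nested sets $I_k$, starting from $I_0=\{1,\dots,p\}$.

At query $x^k$, for $0\le k<M$, we choose $i_k\in I_k$ and an offset $o_k$, and record
$$L_k(x)=(2-k/M)\,\sigma_k\langle h_{i_k},x\rangle-o_k .$$
The sign $\sigma_k=\pm1$ makes the linear term nonnegative at $x^k$. There are two cases.

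- Suppose $\max_{i\in I_k}|\langle h_i,x^k\rangle|\ge3M$. Let $i_k$ be a maximizer, and set $o_k=3$ and $I_{k+1}=I_k$.
- Otherwise, choose $I'\subseteq I_k$ of size at least $|I_k|/(24M^2)$ on which $\langle h_i,x^k\rangle$ varies by at most $1/(4M)$. Let $i_k$ be its lower median, and set $o_k=k/(2M)$. Let $I_{k+1}$ consist of those $j\in I'$ for which entry $j$ of $\sigma_kh_{i_k}$ is $-1$. There are at least $\lfloor|I'|/2\rfloor$ of them.

In both cases $L_k(x^k)\ge-1/2$, and $L_j(x^k)\le L_k(x^k)$ for $j>k$. The latter follows from the decreasing slopes in the first case and from the larger later offsets in the second.

The assumption on $p$ ensures that $I_M$ is nonempty. At the coordinate vector of any $j\in I_M$, every $L_k$ is at most $-1$. Define
$$f=\tfrac14\max(-1,L_0,\dots,L_n),\qquad\|x\|_Y=\max_k|\langle h_{i_k},x\rangle| .$$
Then $f\in\mathcal F(Y,0,1)$, and answers given by the running maximum are consistent with $f$. Every query has error at least $1/8$.

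It remains to bound $R_N$ for this $Y$. The thresholds $i_k$ divide the coordinates into at most $n+2$ intervals, and every function in the class depends only on the interval sums. A method that knows $Y$ can keep one coordinate per interval. The resulting $\ell_1$ space has $\beta=O(\log n)$.

Any $m\ge4$ vectors in its $Y^*$ unit ball are sequences of total variation at most $2$ each. Split the positions into at most $m/4+1\le m/2$ consecutive groups, each with combined variation at most $8$. Consider the polytope of $a\in[-1,1]^m$ for which the corresponding linear combination vanishes at the first position of every group.

A vertex of this polytope has $\|a\|_1\ge m/2$, and its combination has sup norm at most $8$. By (2), $t_m\le16/m$. This also holds for $m<4$, because $t_1\le1$. Hence $\Phi(s)\le16/s$. Theorem 1, together with the trivial bound $R_N\le1$ for small $N$, gives $R_N\le C(\log n)/N$. ∎

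## Appendix C: Euclidean Setting

*Proof of Theorem 4.* Translate and rescale so that $x_0=0$ and $d_0=1$. Suppose $\epsilon=f(\hat x)-f_*>0$. Let $Z$ be the Gaussian measure of the cone that remains after $n$ cuts.

Each cut passes through the mean of the current log-concave distribution. Either side of such a hyperplane has probability at least $1/e$ (Lovász and Vempala, 2007). Therefore
$$Z\le(1-1/e)^n\le e^{-0.45n}.$$

Put $T=\sqrt n/(10D)$ and $P=\{w:|\langle g_k,w\rangle|\le T\epsilon\text{ for all }k<n\}$. By convexity, the cone contains $(\tau x_*+w,\tau)$ whenever $T\le\tau\le2T$ and $w\in P$. The same observation shows that the method has not stopped early.

For the standard Gaussian measure $\gamma$, symmetry of $P$ gives $\gamma(P+y)\ge e^{-\|y\|_2^2/2}\gamma(P)$. Since $D\ge1$,
$$Z\ge\frac{e^{-0.04n}}{30D}\,\gamma(P).$$

Let $\zeta\in\mathbb R^n$ be a centered Gaussian with covariance $\Sigma$, and let $\zeta'$ be an independent standard Gaussian. Shifting a symmetric convex set cannot increase its measure under a centered Gaussian (Anderson, 1955). This fact and a comparison of densities give
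$$
\Pr(\|\zeta\|_\infty\le2)\ge\Pr(\|\zeta+\zeta'\|_\infty\le2)\ge\det(I+\Sigma)^{-1/2}e^{-0.05n}.
$$
Apply this with $\zeta_k=2\langle g_k,w\rangle/(T\epsilon)$. Combining the bounds on $Z$ with $n\ge4\log(30D)$ yields
$$
\log\det\Big(I+\frac{400D^2}{n\epsilon^2}A\Big)\ge\frac n5 .\tag{8}
$$

Since $\log(1+x^2)\le x$ for $x\ge0$, the left side is at most $20D\operatorname{tr}(A^{1/2})/(\epsilon\sqrt n)$. This proves the first claim.

For the second, note that $\|g_k\|_{Y^*}\le1$, because $0\in\partial f(x_*)$. The Euclidean unit ball in dimension $r\le n$ has volume at least $(2/\sqrt n)^r$. By Lemma 5, every $r\times r$ principal minor of the Gram matrix of the $g_k$ is then at most $(256ns^2)^re^{8\Phi(s)}$.

Expanding the determinant in these minors bounds the left side of (8) by $8\Phi(s)+n(320Ds/\epsilon)^2$. If $n\ge80\,\Phi(s)$, it follows that $\epsilon\le320\sqrt{10}\,Ds\le1100\,Ds$. ∎
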